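Claude

*Autonomous unpublished manuscript*

Statistics

# A short proof of the convergence rates of a two-kernel spatial regression estimator

*Une preuve courte des vitesses de convergence d'un estimateur à deux noyaux de la régression spatiale*

**Abstract.** This note gives an elementary proof of the almost complete and $L^q$ rates stated by Dabo-Niang, Ternynck and Yao for a two-kernel regression estimator on an $\alpha$-mixing random field. Both rates follow from one tail bound, whose main ingredient is the inequality $\log(1+y)\le y$. No coupling lemma, exponential inequality or moment inequality is quoted, and the local dependence condition turns out to be unnecessary.

**Résumé.** Cette note donne une preuve élémentaire des vitesses de convergence presque complète et dans $L^q$ énoncées par Dabo-Niang, Ternynck et Yao pour un estimateur de la régression à deux noyaux. Les deux vitesses découlent d'une même borne de déviation, fondée sur l'inégalité $\log(1+y)\le y$. La preuve n'utilise ni couplage ni condition de dépendance locale.

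## 1. Introduction

Kernel smoothing of mixing random fields was studied by Tran [12] and by Carbon, Tran and Wu [4] for densities, and by Biau and Cadre [2] for prediction. Later, Dabo-Niang, Ternynck and Yao [5] considered a regression estimator with one kernel on the covariates and another on the sites, and gave its almost complete and $L^q$ rates. Related estimators appear in [11], [6] and [1].

The argument outlined in [5] treats the two rates separately and imports a lemma for each. The usual route to the first rate couples block sums with independent copies, applies Bernstein's inequality, and bounds the variances by separating near from distant pairs of sites (see [4]). The usual route to the second is a moment inequality for mixing fields (see [8]).

Coupling has been avoided before. For sequences, Dedecker and Merlevède [7] replace it by a martingale approximation and a Rosenthal-type inequality. Closer to this note, Valenzuela-Domínguez, Krebs and Franke [13] remove blocks one at a time from the Laplace transform. In their bound the mixing coefficient is raised to a power of the order of the inverse number of blocks, which is too costly under polynomial mixing.

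We also remove blocks one at a time, but from $\log(1+U)$, where $U$ is the normalized exponential of the sum. The preceding blocks then enter only through $U/(1+U)\in[0,1]$, so the definition of mixing applies directly. The resulting inequality has the familiar form of those of Bosq [3] and Rio [10], and the blocks are those of [12]. I have not seen this proof of it elsewhere. We apply it once to count the observations that receive a weight, and once to the noise. Section 2 recalls the estimator, and Section 3 proves both theorems of [5].

## 2. The model and the two-kernel estimator

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})\in\mathbb R^d\times\mathbb R$, $\mathbf i\in\mathbb Z^N$, all have the law of a pair $(X,Y)$ with $Y$ bounded. Write $f_{X,Y}$ and $f$ for the densities of $(X,Y)$ and $X$. The model of [5] is
$$Y_{\mathbf i}=r(X_{\mathbf i})+e_{\mathbf i},\qquad r(x)=\mathbb E(Y\mid X=x),$$
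where the field $(e_{\mathbf i})$ is centered and independent of the field $(X_{\mathbf i})$. The sample is indexed by $\mathcal I_n=\{1,\dots,n\}^N$ and has size $\hat n=n^N$.

Fix $x$ with $f(x)>0$, as the definition of $r(x)$ requires, and a site $\mathbf j\in\mathcal I_n$, which may depend on $n$. Given kernels $K_1,K_2$ and positive bandwidths $b_n,\rho_n\to0$, set
$$w_{\mathbf i}=K_1\Big(\frac{x-X_{\mathbf i}}{b_n}\Big)K_2\Big(\frac{\|\mathbf j-\mathbf i\|}{n\rho_n}\Big),\qquad r_n(x)=\frac{\sum_{\mathbf i\in\mathcal I_n}w_{\mathbf i}Y_{\mathbf i}}{\sum_{\mathbf i\in\mathcal I_n}w_{\mathbf i}}.$$
If the denominator vanishes, $r_n(x)$ is the empirical mean of the $Y_{\mathbf i}$.

**Remark 1.** We write $T_n=O(a_n)$ almost completely (a.c.) if $\sum_n\mathbb P(|T_n|>Ca_n)<\infty$ for some $C$. The positive constants $c,C$ may change from line to line. They do not depend on $n$, on $\mathbf j$, or on the level $t$ used below. The cardinality of a set $S$ is $|S|$.

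## 3. Assumptions, results and proofs

For finite sets of sites $S,S'$, let $\alpha(S,S')$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(Z_{\mathbf i},\mathbf i\in S)$ and $B\in\sigma(Z_{\mathbf i},\mathbf i\in S')$. The mixing hypothesis is
$$\alpha(S,S')\le\psi(|S|,|S'|)\,\varphi(\operatorname{dist}(S,S')),\qquad\varphi(t)\le Ct^{-\theta},$$
with $\varphi$ nonincreasing and $\psi$ symmetric and nondecreasing in each variable.

Suppose that $U$ and $V$ are measurable for these two $\sigma$-fields and take values in intervals of lengths $\ell$ and $\ell'$. Hoeffding's identity $\operatorname{Cov}(U,V)=\iint\operatorname{Cov}(\mathbf 1_{U>y},\mathbf 1_{V>z})\,dy\,dz$ then gives the classical bound (see [9])
$$|\operatorname{Cov}(U,V)|\le\ell\ell'\,\alpha(S,S').\tag{1}$$

Let $u_n=\big(\log n\,(\log\log n)^{1+\gamma}\big)^N$ with $\gamma>0$, so that $\sum_n1/(\hat nu_n)<\infty$. As in [5], let $q\in\mathbb N^*$, $q>1$. The assumptions keep their original numbering.

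**A1:** $f_{X,Y}$ and $f$ are continuous.

**A2:** $f$ and $r$ are Lipschitz.

**A3:** $K_1$ and $K_2$ are bounded and integrable, and $K_1$ satisfies a Lipschitz condition.

**A4:** $c\mathbf 1_{\|u\|\le1}\le K_1(u)\le C\mathbf 1_{\|u\|\le1}$ and $c\mathbf 1_{[0,1]}\le K_2\le C\mathbf 1_{[0,1]}$.

**A5:** for $\mathbf i\ne\mathbf i'$, the pair $(X_{\mathbf i},X_{\mathbf i'})$ has a bounded density, which differs from $f\otimes f$ by at most $C$.

**A6:** $\psi(k,l)\le C\min(k,l)$, $\Delta:=N(q+2)-\theta<0$, and $\hat n\,(b_n^d\rho_n^N)^{\theta_1}(\log\hat n)^{\theta_2}u_n^{\theta_3}\to\infty$, where
$$\theta_1=\frac{Nq-\theta}{\Delta},\qquad\theta_2=\frac{\theta-2N}{\Delta},\qquad\theta_3=\frac{2N}{\Delta}.$$

**A7:** $\psi(k,l)\le C(k+l+1)^\beta$ with $\beta\ge1$, $\Delta':=N(q+2\beta+1)-\theta<0$, and $\hat n\,(b_n^d\rho_n^N)^{\theta_1'}(\log\hat n)^{\theta_2'}u_n^{\theta_3'}\to\infty$, where
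$$\theta_1'=\frac{N(q-1)-\theta}{\Delta'},\qquad\theta_2'=\frac{\theta-N}{\Delta'},\qquad\theta_3'=\frac{2N}{\Delta'}.$$

**Remarks.**

- From A1–A5, the two proofs use only A4, the continuity of $f$ at $x$ and the Lipschitz property of $r$.
- In the copy of [5] available to me, the condition on $Y$ and parts of A6 and A7 are typographically corrupted, so their wording here is my restoration. The bound on $\psi$ in A7 is the customary one (see (H7) in [1]). With the exponents above, A6 and A7 both reduce to (2) below. Any larger $\theta_1$ or $\theta_1'$ gives a stronger hypothesis and is covered too.

We first put A6 and A7 in a common form. Write
$$s=\frac\theta N,\qquad v=\hat nb_n^d\rho_n^N,\qquad\varepsilon=\sqrt{\frac{\log\hat n}{v}},\qquad\eta=\begin{cases}\varepsilon^{s-2}&\text{under A6,}\\ \hat n^\beta\varepsilon^{s-1}&\text{under A7.}\end{cases}$$
Raised to the negative power $\Delta/(2N)$ or $\Delta'/(2N)$, the bandwidth condition reads
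$$\hat n\,u_n\,v^{q/2-1}\eta\to0.\tag{2}$$
The left side is eventually at least $\varepsilon^{s-q}$ under A6 and $\varepsilon^{s-q+1}$ under A7. Hence $\varepsilon\to0$ and $v\to\infty$. From now on $n$ is large. Since $1\le v\le\hat n$ and $q\ge2$, (2) gives
$$\eta\le\frac{\hat n\eta}{v}\le v^{-q/2},\qquad\eta\le\frac1{\hat nu_n}.\tag{3}$$

For $1\le D\le\hat n$, put $\alpha_D=\psi(\lfloor D\rfloor,\hat n)\,\varphi(D^{1/N})$. This is at most $CD^{1-s}$ under A6 and $C\hat n^\beta D^{-s}$ under A7. In both cases, for fixed $\kappa\in(0,1]$,
$$\alpha_{1/\varepsilon}\le C\eta\varepsilon,\qquad\alpha_{\kappa/\varepsilon^2}\le C_\kappa\,\eta^2.\tag{4}$$

**Theorem 3.1.** *Assume A1–A5 and one of A6, A7. Then $r_n(x)\to r(x)$ almost completely, and*
$$|r_n(x)-r(x)|=O\left(b_n+\sqrt{\frac{\log\hat n}{\hat nb_n^d\rho_n^N}}\right)\quad a.c.$$

**Proof.** *Step 1: a deviation inequality.* Let $I\subset\mathcal I_n$ be a nonrandom set of $k\ge1$ sites. For $\mathbf i\in I$, let $\xi_{\mathbf i}$ be a centered function of $Z_{\mathbf i}$ with $|\xi_{\mathbf i}|\le1$. Let $1\le D\le\hat n$ and $\sigma^2>0$ satisfy
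$$\mathbb E\Big(\sum_{\mathbf i\in Q}\xi_{\mathbf i}\Big)^2\le\sigma^2|Q|\qquad\text{for all }Q\subset I\text{ with }|Q|\le D.$$
We claim that for every $t>0$, with $\lambda=\min(1/D,\,t/\sigma^2)$,
$$\mathbb P\Big(\Big|\sum_{\mathbf i\in I}\xi_{\mathbf i}\Big|>3\cdot2^Nkt\Big)\le2^{N+1}\Big(\mathrm e^{-\lambda kt}+\frac{3\alpha_D}t\Big).\tag{5}$$
We may assume $\lambda kt\ge1$, since otherwise the right side exceeds $1$.

Let $p=\lfloor D^{1/N}\rfloor$. Tile $\mathbb Z^N$ by the cubes $p\mathbf z+\{0,\dots,p-1\}^N$, $\mathbf z\in\mathbb Z^N$, and color each cube by $\mathbf z$ modulo $2$. There are $2^N$ colors, and distinct cubes of one color are at distance at least $p+1>D^{1/N}$. Fix a color, let $Q_1,\dots,Q_L$ be the nonempty intersections of its cubes with $I$, and put $B_l=\sum_{\mathbf i\in Q_l}\xi_{\mathbf i}$. By a union bound over colors and signs, it suffices to show that $\mathbb P(\sum_lB_l>3kt)\le\mathrm e^{-\lambda kt}+3\alpha_D/t$.

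Define
$$W_l=\frac{\mathrm e^{\lambda B_l}}{\mathbb E\,\mathrm e^{\lambda B_l}},\qquad U_0=\mathrm e^{-\lambda kt},\qquad U_l=U_{l-1}W_l.$$
We have $|\lambda B_l|\le\lambda|Q_l|\le1$, and $1+y\le\mathrm e^y\le1+y+y^2$ on $[-1,1]$. Therefore
$$1\le\mathbb E\,\mathrm e^{\lambda B_l}\le1+\lambda^2\sigma^2|Q_l|\le\mathrm e^{\lambda t|Q_l|}.$$
In particular, $W_l$ lies in an interval of length $2\sinh(\lambda|Q_l|)\le3\lambda|Q_l|$. The key inequality is
$$\log(1+U_l)-\log(1+U_{l-1})=\log\Big(1+\frac{U_{l-1}}{1+U_{l-1}}(W_l-1)\Big)\le\frac{U_{l-1}}{1+U_{l-1}}(W_l-1).$$
As $\mathbb EW_l=1$, the mean of the right side is the covariance of $W_l$ with a $[0,1]$-valued function of the preceding blocks. By (1), it is at most $3\lambda|Q_l|\alpha_D$. Summing over $l$ gives
$$\mathbb E\log(1+U_L)\le\mathrm e^{-\lambda kt}+3\lambda k\alpha_D.$$
If $\sum_lB_l>3kt$, then $\log(1+U_L)\ge\log U_L\ge\lambda\sum_lB_l-2\lambda kt>\lambda kt$. Markov's inequality and $\lambda kt\ge1$ now give (5).

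*Step 2: many observations receive a weight.* Put
$$\mathcal V=\{\mathbf i\in\mathcal I_n:\|\mathbf i-\mathbf j\|\le n\rho_n\},\qquad m=|\mathcal V|,\qquad h=\mathbb P(\|X-x\|\le b_n).$$
Some cube of $\mathcal I_n$ with $\lceil n\rho_n/\sqrt N\rceil$ sites per edge contains $\mathbf j$. This cube lies in $\mathcal V$, so $m\ge c\hat n\rho_n^N$. Since $f$ is continuous and positive at $x$, we have $h\ge cb_n^d$. Thus $mh\ge cv$ and $1/h\le C\hat n/v$.

By A4, the sites with nonzero weight form the set $\mathcal A=\{\mathbf i\in\mathcal V:\|X_{\mathbf i}-x\|\le b_n\}$. Apply (5) on $\mathcal V$ to $\xi_{\mathbf i}=\mathbf 1_{\mathbf i\in\mathcal A}-h$, with $t=h/2^{N+3}$. The Cauchy–Schwarz inequality allows $\sigma^2=Dh$. So there is $c_1>0$ such that, for all $1\le D\le\hat n$,
$$\mathbb P(|\mathcal A|<mh/2)\le C\big(\mathrm e^{-c_1v/D}+\hat n\alpha_D/v\big).$$
Choose $D=\kappa/\varepsilon^2$ with $\kappa=\min(1,c_1/q)$. By (4) and (3),
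$$\mathbb P(|\mathcal A|<mh/2)\le C\big(\hat n^{-q}+\hat n\eta^2/v\big)\le C(\hat n^{-q}+\eta).\tag{6}$$

*Step 3: the noise.* After rescaling $Y$ and the kernels, we may assume $|Y|\le1/2$ and $w_{\mathbf i}\le1$. Then $|e_{\mathbf i}|\le1$ and $|r_n(x)-r(x)|\le1$. We split the error into a weighted bias and a weighted noise, as [5] does for the $L^q$ rate. For $\mathbf i\in\mathcal A$ we have $w_{\mathbf i}\ge c$ and $|r(X_{\mathbf i})-r(x)|\le Cb_n$. Hence, if $\mathcal A\ne\emptyset$,
$$|r_n(x)-r(x)|\le Cb_n+\frac C{|\mathcal A|}\Big|\sum_{\mathbf i\in\mathcal A}w_{\mathbf i}e_{\mathbf i}\Big|.\tag{7}$$

For any nonrandom set $I$ and nonrandom numbers $a_{\mathbf i}\in[0,1]$, the variable $\xi_{\mathbf i}=a_{\mathbf i}e_{\mathbf i}$ is a centered function of $Z_{\mathbf i}$. By (1), Step 1 applies to these variables with the constant
$$\sigma^2=1+4\psi(1,1)\sum_{\mathbf i\ne\mathbf 0}\varphi(\|\mathbf i\|),$$
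which is finite because $\theta>N$.

Conditioning on the field $(X_{\mathbf i})$ fixes $\mathcal A$ and the $w_{\mathbf i}$, and by independence it leaves the law of $(e_{\mathbf i})$ unchanged. So (5), with $D=1/\varepsilon$, bounds the conditional tail of the sum in (7). We use this on the event $|\mathcal A|\ge mh/2\ge cv$, and (6) on its complement. With (4), we obtain for all $t>0$
$$\mathbb P\big(|r_n(x)-r(x)|>C_0(b_n+t)\big)\le C\Big(\mathrm e^{-c_0vt\min(t,\varepsilon)}+\hat n^{-q}+\eta+\frac{\eta\varepsilon}t\Big),\tag{8}$$
where $c_0>0$ and $C_0\ge1$ are constants.

Take $t=\max(1,2/c_0)\,\varepsilon$. Since $v\varepsilon^2=\log\hat n$, the right side of (8) is at most $C(\hat n^{-2}+\hat n^{-q}+\eta)$. By (3) this is $O(1/(\hat nu_n))$, which is summable. This proves the rate, and convergence follows because $b_n+\varepsilon\to0$. ∎

**Theorem 3.2.** *Under the same assumptions, $r_n(x)\to r(x)$ in $L^q$, and*
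$$\|r_n(x)-r(x)\|_q=O\left(b_n+\sqrt{\frac1{\hat nb_n^d\rho_n^N}}\right).$$

**Proof.** Keep the normalization of Step 3 and let $R=\big(|r_n(x)-r(x)|/C_0-b_n\big)_+$. Then $R\le1$, and (8) bounds $\mathbb P(R>t)$. Put $z=t\sqrt v$. Since $\varepsilon\sqrt v\ge1$, we have $vt\min(t,\varepsilon)\ge z\min(z,1)$. Therefore
$$\mathbb ER^q=q\int_0^1t^{q-1}\,\mathbb P(R>t)\,dt\le Cv^{-q/2}\int_0^\infty z^{q-1}\mathrm e^{-c_0z\min(z,1)}\,dz+C(\hat n^{-q}+\eta)\int_0^1t^{q-2}\,dt.$$
Both integrals on the right are finite, and $\hat n^{-q}+\eta\le2v^{-q/2}$ by (3). Hence
$$\|r_n(x)-r(x)\|_q\le C_0(b_n+\|R\|_q)\le C(b_n+v^{-1/2}).\qquad∎$$

**Remark 2.** Neither of the following extensions is needed above.

- *Real exponents.* The proofs are unchanged for real $q\ge2$. For $1<q<2$, only the last bound in (3) changes, to $\eta\le\hat n^{-q/2}/u_n$. So Theorem 3.2 holds for every real $q>1$. Theorem 3.1 holds if moreover $Nq\ge2$, which is automatic for $N\ge2$.
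- *Noise that depends on the covariates.* Drop the independence of the two fields and keep A5. The variables $\xi_{\mathbf i}=w_{\mathbf i}e_{\mathbf i}$ are centered, with $\mathbb E\xi_{\mathbf i}^2\le h$. By A5 and (1), for $\mathbf i\ne\mathbf i'$,
$$|\mathbb E\xi_{\mathbf i}\xi_{\mathbf i'}|\le C\min\big(h^2,\varphi(\|\mathbf i-\mathbf i'\|)\big)\le Ch\,\varphi(\|\mathbf i-\mathbf i'\|)^{1/2}.$$
As $\theta>2N$, we may apply (5) on $\mathcal V$ with $\sigma^2=Ch$, $D=1/\varepsilon$ and $th$ in place of $t$. Together with (6) and (7), this gives (8) with $\eta/b_n^d$ in place of $\eta$. Theorem 3.2 then remains true, because $\eta/b_n^d\le\hat n\eta/v\le v^{-q/2}$. Theorem 3.1 remains true provided that $\sum_n\eta/b_n^d<\infty$.
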